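# Fair Combinatorial Semi-bandits with Adversarially Sleeping Arms: Optimal Debt at No Cost in Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider combinatorial sleeping bandits with fairness constraints (CSMAB-F) when an adversary decides which arms are awake. The *debt* of an arm is the amount by which its pulls have fallen behind its quota over an interval of rounds. Our benchmark is the best clairvoyant schedule whose debts never exceed a tolerance $B$. We design a priority rule, the *ladder rule*, that has no parameter trading fairness for reward. With $N$ arms, it keeps every debt at most $N(B+1)-1$ in every round. Given only the order of the mean rewards, it earns at least as much as the benchmark. With unknown means in $[0,1]$ and at most $m$ pulls per round, its regret over $T$ rounds is at most $4\sqrt{mNT\ln T}+2N$, and is $O(\ln T)$ for fixed means. Neither bound depends on $B$ or on the quotas. The debt bound is exactly optimal for deterministic algorithms, and randomization cannot improve its factor $N$. For $m=1$, the coefficient of $\ln T$ is optimal even among algorithms that ignore fairness.

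## 1 Introduction

This paper concerns the combinatorial sleeping multi-armed bandit problem with fairness constraints (CSMAB-F) of Li et al. [2019]. In each round an agent sees which of $N$ arms are awake, pulls at most $m$ of them, and observes their rewards. Arm $i$ must be pulled in at least a fraction $k_i$ of the rounds. The arms may be workers who are promised a share of the tasks, or films that are promised a share of the recommendations.

The standard method keeps a virtual queue $Q_i$ for each arm and adds $Q_i/\eta$ to its estimated reward. Li et al. [2019] use upper confidence bounds as estimates, and Huang et al. [2020] use Thompson samples. Both state a time-averaged regret bound of the form
$$\frac{N}{2\eta}+O\left(\frac{\sqrt{mNT\ln T}}{T}\right).$$
The first term vanishes only if $\eta$ grows with $T$, and then an arm can fall about $\eta$ pulls behind its quota. Huang et al. close by asking how $\eta$ should depend on $T$ so that fairness and high reward are obtained at every horizon. Both papers also assume that the availability sets are i.i.d., which excludes shifts, outages and reactions to the agent's own decisions.

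We show that both goals can be met at every horizon, with no such parameter and no distributional assumption on availability. Call a schedule *$B$-fair* if no arm falls more than $B$ pulls behind its quota over any interval. We compete with the best $B$-fair schedule, chosen with knowledge of the means and of the whole availability sequence. Our contributions are the following.

- **Optimal fairness.** Whenever a $B$-fair schedule exists, the ladder rule is $(N(B+1)-1)$-fair (Theorem 1). No deterministic algorithm does better, and no randomized algorithm improves the factor $N$ (Theorem 4).
- **No loss of reward.** Given the order of the means, the same rule pulls the $j$ best arms at least as often in total as any $B$-fair schedule, for every $j$ and at every time (Theorem 2). So the debt that an online algorithm needs for fairness alone already suffices to match the clairvoyant reward.
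- **No extra cost of learning.** With unknown means, the regret bounds are those of a sleeping bandit without constraints (Theorems 3 and 5).
- **A separation from virtual queues.** On one four-arm instance with known means, the usual rule has debt or regret $\Omega(\sqrt T)$ for every $\eta$. The ladder rule has debt at most $7$ and no regret (Proposition 1).

The upper bounds also hold for time-varying quotas and time-varying matroid constraints.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes the algorithm. Section 5 states its guarantees with proof sketches, and Section 6 shows that they are tight. Section 7 concludes. Complete proofs are in Appendix A.

## 2 Related Works

Kleinberg et al. [2010] analyzed stochastic bandits with adversarial availability. Huang et al. [2026] give worst-case bounds for Gaussian Thompson sampling in the combinatorial version. Neither has quotas. For quotas without sleeping, Patil et al. [2021] guarantee fairness at all times by pulling an arm as soon as it falls behind. This is impossible when that arm may be asleep. For i.i.d. contexts, Liu et al. [2021] obtain $\widetilde O(\sqrt T)$ regret and eventually zero violation under Slater's condition. Sarkar and Sinha [2026] treat adversarial contexts, with regret and violation bounds that grow polynomially in $T$.

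With known rewards, the closest work is on adversarial queueing. Neely [2010] compares drift-plus-penalty with policies that look a fixed window ahead. For benchmarks that are feasible in every window of length $W$, Liang and Modiano [2018] obtain regret and backlog $O(W)$ by extending the tracking algorithm of Andrews and Zhang [2006]. Their constants are proportional to the number of network states, which is $2^N$ here. They also introduce benchmarks with bounded peak backlog, the kind that we use. For these, their bounds grow with $T$.

Bounded debt without a reward objective is known in related models: the carpool problem [Ajtai et al., 1998] and single-commodity routing and load balancing [Awerbuch et al., 2001; Anshelevich et al., 2008]. We borrow two ideas from that literature. One is to bound the total debt of each set by a concave function of its size. The other is to prove lower bounds by repeatedly separating two nearly equal debts. Our new ingredient is a family of such potentials, one for each reward level, together with a single ordering of the arms that controls all of them at once. Our confidence bounds are those of Robbins [1970].

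## 3 Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$. At the start of round $t=0,\dots,T-1$, the environment reveals a matroid $\mathcal I(t)\subseteq 2^{\mathcal N}$ of rank at most $m$ and quotas $k_i(t)\in[0,1]$. These form the *input*, and may depend on the past in any way. CSMAB-F is the case
$$\mathcal I(t)=\{A\subseteq Z(t):|A|\le m\},\qquad k_i(t)=k_i,$$
where $Z(t)$ is the set of awake arms.

The agent pulls a set $A(t)\in\mathcal I(t)$, and we write $d_i(t)=\mathbf 1[i\in A(t)]$. For each pulled arm it observes a fresh independent Bernoulli variable $X_i(t)$ with unknown mean $u_i$, and earns $w_iX_i(t)$. The weights $w_i>0$ are known. Put $\mu_i=w_iu_i$ and $w_{\max}=\max_i w_i$.

A *schedule* is a sequence of vectors $x(t)$, each in the convex hull of the indicator vectors of $\mathcal I(t)$. Its *debts* are defined by $Q^x_i(0)=0$ and
$$Q^x_i(t+1)=\big(Q^x_i(t)+k_i(t)-x_i(t)\big)^+ .\tag{1}$$
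Equivalently,
$$Q_i^x(t)=\max_{0\le s\le t}\ \sum_{\tau=s}^{t-1}\big(k_i(\tau)-x_i(\tau)\big).\tag{2}$$
The schedule is *$B$-fair* if $Q_i^x(t)\le B$ for all $i$ and all $t\le T$. Let $B^*$ be the least $B$ for which the realized input admits a $B$-fair schedule. We write $Q=Q^d$ for the agent's debts.

For a tolerance $B\ge0$, the cumulative regret is
$$\mathrm{Reg}_B(T)=\mathbb E\left[\Big(\sup_{x\ B\text{-fair}}\ \sum_{t=0}^{T-1}\mu\cdot\big(x(t)-d(t)\big)\Big)^+\right],\tag{3}$$
with $\sup\emptyset=-\infty$. The supremum is inside the expectation, so the benchmark sees the entire realized input.

It would not be enough to ask the benchmark to be fair on intervals that start at time $0$. Take two arms with $m=1$ and $k_1=k_2=1/3$, both awake for $n$ rounds. One of them receives at most $n/2$ expected pulls. Put that arm to sleep for the next $n$ rounds. The agent then falls at least $n/6$ behind in expectation. A schedule that gave this arm two of every three early rounds is never a full pull behind on any initial interval.

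## 4 The Ladder Rule with Beta Posteriors

There are two difficulties. The agent must decide which better arms an indebted arm may displace, without knowing whether a cheaper opportunity is coming. It must also learn which arms are better.

For the first, we attach a threshold to each position of a priority list:
$$\lambda_r=(N-r)(B+1),\qquad \Lambda(r,\ell)=\lambda_r+\dots+\lambda_{r+\ell-1},\tag{4}$$
with $\Lambda(r,0)=0$. For a vector $y$ and a set $J$, write $y_J=\sum_{i\in J}y_i$.

> **Algorithm 1: The ladder rule in round $t$**
>
> **Input:** tolerance $B$, debts $Q_i(t)$, scores $\theta_i(t)\ge0$.
>
> 1. Observe $\mathcal I(t)$ and $k(t)$. Compute the *claims* $P_i=Q_i(t)+k_i(t)$. Set $R=\mathcal N$.
> 2. For $r=1,\dots,N$:
>    - Let $g$ be an arm of $R$ with the highest score.
>    - Call a nonempty set $J\subseteq R\setminus\{g\}$ *overdue* if $P_J>\Lambda(r,|J|)$.
>    - If an overdue set exists, give position $r$ to an arm of $R$ with the largest claim. Otherwise give it to $g$.
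>    - Remove the chosen arm from $R$.
> 3. Start with $A(t)=\emptyset$. Scan positions $1,\dots,N$, adding each arm that keeps $A(t)\in\mathcal I(t)$.
> 4. Pull $A(t)$ and update the debts by (1).

Ties are broken arbitrarily, and sleeping arms are placed on the list too. In CSMAB-F, step 3 selects the first $m$ awake arms. To detect an overdue set it suffices to test, for each $\ell$, the $\ell$ largest claims in $R\setminus\{g\}$. A round therefore takes $O(N^2)$ operations and $N$ independence tests.

A single poor arm climbs one position for every $B+1$ units of debt, so it displaces its cheapest competitors first. The sums in step 2 let several indebted arms climb together. The spacing $B+1$ covers the benchmark's unknown debt and one round of service.

For the second difficulty, we keep the posteriors of Huang et al. [2020] but do not sample from them. After $n$ pulls of arm $i$ with $S$ successes, let $f_{i,n}$ be the density of $\mathrm{Beta}(S+1,n-S+1)$. Let $h_i(t)$ be the number of pulls of arm $i$ before round $t$, and define
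$$U_{i,n}=\max\{v\in[0,1]:f_{i,n}(v)\ge 1/T\},\qquad \theta_i(t)=w_i\min_{n\le h_i(t)}U_{i,n}.\tag{5}$$
We call Algorithm 1 with these scores *Beta-Ladder*.

## 5 Results and Proofs

### 5.1 Fairness Satisfaction

**Theorem 1.** *For every input and every sequence of scores, the ladder rule satisfies*
$$Q_i(t)\le N\big(\max\{B,B^*\}+1\big)-1\qquad\text{for all } i \text{ and all } t\le T.$$

*Proof Sketch.* Suppose that $x$ is $B$-fair, and let $y=Q-Q^x$. For $G\subseteq\mathcal N$, define
$$W_G(y)=\max_{L\subseteq\mathcal N\setminus G}\big\{y_L-\Lambda(|G|+1,|L|)\big\}.\tag{6}$$
Let $G$ be the set of arms above any score level, and let $L$ be a smallest maximizer at $y(t+1)$. The key lemma shows that $G\cup L$ is an initial segment of the list, whichever $B$-fair schedule $x$ is used. The agent therefore serves $G\cup L$ at least as much as $x$ does, which gives
$$W_G(y(t+1))-W_G(y(t))\le d_G(t)-x_G(t).\tag{7}$$
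For $G=\emptyset$ the potential stays at zero, so $y_i\le\lambda_1$.

**Remark 1.** The rule does not need to know $B^*$. By (2), it meets the long-term constraints $\liminf_t h_i(t)/t\ge k_i$ whenever $B^*=o(T)$. No strict feasibility is required.

### 5.2 Regret Bounds

**Theorem 2.** *Suppose that each score $\theta_i(t)$ is nonincreasing in $t$, and let $G_v(t)=\{i:\theta_i(t)\ge v\}$. For every input, every $B$-fair schedule $x$ and every level $v$, the ladder rule satisfies*
$$\sum_{t=0}^{T-1}d_{G_v(t)}(t)\ \ge\ \sum_{t=0}^{T-1}x_{G_v(T-1)}(t).\tag{8}$$
*Consequently,*
$$\sum_{t=0}^{T-1}\theta(t)\cdot d(t)\ \ge\ \sum_{t=0}^{T-1}\theta(T-1)\cdot x(t).\tag{9}$$
*In particular, the scores $\theta(t)\equiv\mu$ give $\mathrm{Reg}_B(T)=0$ for every $T$.*

*Proof Sketch.* For constant scores, sum (7) over $t$. When arm $i$ drops below level $v$, the potential rises by at most $y_i^+$. This is at most the service that $x$ has given arm $i$ so far, which the right side of (8) does not count.

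To state the next theorem, let $v_1>\dots>v_K$ be the distinct values among the $\mu_i$. Let $\mathrm{kl}$ be the Bernoulli relative entropy, and put
$$C(u)=\sum_{j=1}^{K-1}\ \sum_{i:\mu_i<v_j}\frac{v_j-v_{j+1}}{\mathrm{kl}(u_i,v_j/w_i)},\tag{10}$$
where terms with $v_j/w_i\ge1$ are zero.

**Theorem 3.** *For every environment, every $B\ge0$ and every $T\ge2$, Beta-Ladder satisfies*
$$\mathrm{Reg}_B(T)\le w_{\max}\big(4\sqrt{mNT\ln T}+2N\big).$$
*For fixed means and weights it also satisfies $\mathrm{Reg}_B(T)\le (C(u)+o(1))\ln T$, uniformly in $B$ and in the environment.*

*Proof Sketch.* With high probability the scores stay above the means. By (9), the regret is then at most the total overestimation of the pulled arms. The second bound applies (8) at each level $v_j$.

**Remark 2.** Theorem 2 is deterministic, and the running minimum of time-uniform upper confidence bounds is again such a bound. Any confidence sequence can therefore replace (5), for example one designed for delayed or heavy-tailed observations. Theorem 1 holds even when the confidence bounds fail.

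**Corollary 1.** *Consider CSMAB-F with i.i.d. availability and any feasible quota vector. Let $T\ge 2$ and $B=\sqrt{2T\ln(NT)}$. The time-averaged regret of Beta-Ladder against the optimal stationary fair policy is at most*
$$\frac{4w_{\max}\sqrt{mNT\ln T}+2.5\,w_{\max}N}{T}.$$
*With probability at least $1-T^{-2}$, all its debts stay below $N(B+1)$.*

**Remark 3.** This recovers the regret bound stated by Huang et al. [2020] without the term $N/(2\eta)$, including on the boundary of the feasible region. We do not claim that the debt in Corollary 1 is optimal for i.i.d. inputs.

## 6 Evaluations and Applications

The evaluations in this section are analytical. All lower bounds use the CSMAB-F constraint with $m=1$.

### 6.1 Comparison with Virtual Queues

Let $T\ge18$ be a multiple of $3$, and let $\varepsilon=2/\sqrt T$. Take four arms with
$$\mu=(1,\ 1-\varepsilon,\ 1-2\varepsilon,\ 0),\qquad k=(0,\ 0,\ \tfrac13,\ \tfrac13).$$
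The awake sets cycle through $\{2,3\},\{1,4\},\{1,3\}$. The schedule that cycles through arms $3,4,1$ is $1$-fair. With the true means and $B=1$, the ladder rule therefore has debt at most $7$ and no regret.

**Proposition 1.** *Consider the rule that pulls an awake arm maximizing $Q_i(t)/\eta+\mu_i$. Let $Q_i$ be either the queue (1) or the queue $(k_it-h_i(t))^+$ of Huang et al. [2020]. For every $\eta>0$, on this instance, either some debt reaches $\sqrt T/6$ or $\mathrm{Reg}_1(T)\ge\sqrt T/2-1$.*

*Proof.* Arm 4 is pulled only when $Q_4\ge\eta$. Its debt thus reaches $\min\{\eta,T/3\}$, which settles the case $\eta\ge\sqrt T/6$.

Otherwise $2/(3\eta)>2\varepsilon$. By induction, every cycle starts with $Q_3=0$, the rule pulls arm 2 in its first round, and the rule pulls arm 3 in its third round. These two rounds lose $\varepsilon$ against the schedule above. In a second round the rule gains $1$ if it skips arm 4. This requires $Q_4\le\eta$, and $Q_4$ is at least the number of earlier skips. The regret is therefore at least $\varepsilon T/3-\eta-1\ge\sqrt T/2-1$. ∎

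### 6.2 Tightness of the Upper Bounds

**Theorem 4.** *Let $N\ge2$, let the means be known, and let $T$ be sufficiently large in terms of the other parameters.*

*(a) Let $b\ge1$ and $1/k>N$ be integers, and let all quotas equal $k$. For every randomized algorithm there is a fixed availability sequence with $B^*\le b(1+kN)$ on which $\mathbb E[Q_i(t)]\ge Nb(1-kN)$ for some $i$ and $t$.*

*(b) Let $B\ge0$ be an integer and $D<N(B+1)-1$. For every deterministic algorithm there is an input with $B^*\le B$ on which some debt exceeds $D$.*

*(c) Let $B\ge1$ be an integer and $D<NB$. Consider inputs with $B^*\le B$ in which only one arm has a nonzero quota. For suitable means, every randomized algorithm that keeps all expected debts at most $D$ on these inputs earns, on one of them, $\Omega(T)$ less in expectation than a $B$-fair schedule.*

Part (a) has constant quotas and an oblivious adversary, and its ratio tends to $N$ as $k\to0$. Parts (b) and (c) use time-varying quotas. The factor $N$ is thus forced for two separate reasons. In (a) and (b), the arms compete for fairness and rewards play no role. In (c), fairness alone is easy, but there are $N$ prices at which it can be bought. The ladder rule meets both requirements with a single factor $N$.

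**Theorem 5.** *Let all quotas be zero. Suppose that, for every mean vector and every $a>0$, an algorithm has regret $o(T^a)$ uniformly over availability sequences. Then, for every $u$, its worst-case regret over availability sequences is at least $(C(u)-o(1))\ln T$.*

The construction for Theorem 5 follows Kleinberg et al. [2010]. We include the argument to show that the constant matches Theorem 3.

### 6.3 Task Assignment with Irregular Shifts

Suppose that time is divided into days of $W$ tasks, and that each day could, in hindsight, give worker $i$ at least $k_iW$ tasks. Shifts may change arbitrarily from day to day. An interval meets at most two days partially, so by (2) every schedule that meets the daily quotas is $B$-fair for $B=2W\max_ik_i$. Beta-Ladder therefore competes with the best such schedule at the regret of Theorem 3. Its debts stay below $N(B+1)$ however many days pass, and it needs no forecast of the shifts.

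## 7 Conclusion

We determined the cost of fairness when arms sleep adversarially. Not knowing the future multiplies the debt by $N$. At that debt, no reward is lost against the clairvoyant benchmark, and the means are learned at the unconstrained rate. The horizon-dependent trade-off governed by $\eta$ is therefore avoidable.

Our regret analysis requires nonincreasing scores. With fresh Thompson samples as scores, only the fairness guarantee is proved. The optimal debts for arm-dependent tolerances and for context-dependent rewards also remain to be found.

## A Appendix

### A.1 Notations and Facts

The observations of arm $i$ are read in order from an i.i.d. sequence, and $\hat u_{i,n}$ is the mean of its first $n$ terms. Inequalities between vectors are coordinatewise, and $e_i$ is the $i$-th unit vector.

**Fact 1 (greedy selection).** If $S$ is an initial segment of the list, then $A(t)\cap S$ is a maximal independent subset of $S$. In a matroid such a subset has maximum size. Hence $d_S(t)\ge x_S(t)$ for every schedule $x$.

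**Fact 2 (Ville).** A nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_nM_n\ge a)\le1/a$.

**Fact 3 (Hoeffding and Pinsker).** A sum of $n$ independent $[0,1]$-valued variables deviates from its mean by $a$ or more in a given direction with probability at most $e^{-2a^2/n}$. Also, $\mathrm{kl}(p,q)\ge2(p-q)^2$.

**Fact 4 (change of measure).** Fix an input, and let $\Pr'$ be the law obtained by changing $u_i$ to $p$. For any event $E$ determined before round $t$,
$$\Pr(E)+{\Pr}'(E^c)\ge\tfrac12\exp\big(-\mathbb E[h_i(t)]\,\mathrm{kl}(u_i,p)\big).$$
See Lattimore and Szepesvári [2020, Theorem 14.2 and Lemma 15.1].

### A.2 Proofs of Theorems 1–3 and Corollary 1

Fix $\bar B\ge B$ and a $\bar B$-fair schedule $x$, and put $y(t)=Q(t)-Q^x(t)$. Define $\bar\lambda$ and $\bar\Lambda$ by (4) with $\bar B$ in place of $B$. In this appendix, $W_G$ is defined by (6) with $\bar\Lambda$. The algorithm still uses $\Lambda\le\bar\Lambda$. Note that $W_G\ge0$ and $W_G(0)=0$.

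Call $G$ *admissible in round $t$* if either $G=\emptyset$, or $\bar B=B$ and $G=\{i:\theta_i(t)\ge v\}$ for some $v$. We use four lemmas, which are proved in Section A.4.

**Lemma 1.** *Let $G$ be admissible in round $t$, and let $L$ be a maximizer of smallest size in $W_G(y(t+1))$. Then $y_i(t+1)>0$ for all $i\in L$, and $G\cup L$ is an initial segment of the list of round $t$.*

**Lemma 2.** *Inequality (7) holds for every $G$ that is admissible in round $t$.*

**Lemma 3.** *For every set $G$ and every $i\in G$,*
$$W_{G\setminus\{i\}}(y(t))\le W_G(y(t))+\sum_{s<t}x_i(s).$$

**Lemma 4.** *The event $\mathcal E_i=\{f_{i,n}(u_i)\ge1/T\text{ for all }n\}$ has probability at least $1-1/T$. Moreover, if $n\ge1$ and $f_{i,n}(v)\ge1/T$, then*
$$n\,\mathrm{kl}(\hat u_{i,n},v)\le\ln\big((n+1)T\big).$$

**Proof of Theorem 1.** Take $\bar B=\max\{B,B^*\}$. Lemma 2 with $G=\emptyset$ gives $W_\emptyset(y(t))\le0$ for all $t\le T$. Choosing $L=\{i\}$ shows that $y_i(t)\le(N-1)(\bar B+1)$. Adding $Q^x_i(t)\le\bar B$ proves the claim. ∎

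**Proof of Theorem 2.** Take $\bar B=B$ and write $G(t)=G_v(t)$. These sets decrease with $t$. Apply Lemma 2 in every round, and apply Lemma 3 whenever an arm leaves the set. An arm that leaves at time $t$ belongs to $G(s)$ exactly for $s<t$. Therefore
$$0\le W_{G(T-1)}(y(T))\le\sum_{t=0}^{T-1}\big(d_{G(t)}(t)-x_{G(t)}(t)\big)+\sum_{t=0}^{T-1}x_{G(t)\setminus G(T-1)}(t).$$
This is (8). Integrating (8) over $v\in(0,\infty)$ gives (9). ∎

**Proof of Theorem 3.** *Worst-case bound.* By (9), every $B$-fair schedule satisfies
$$\sum_t\mu\cdot(x(t)-d(t))\le\sum_i\sum_t\Big[(\theta_i(t)-\mu_i)d_i(t)+(\mu_i-\theta_i(T-1))x_i(t)\Big].$$
Each bracket is at most $(w_i-\mu_i)+\mu_i=w_i$. So arm $i$ contributes at most $w_iT$ when $\mathcal E_i$ fails, which has probability at most $1/T$.

On $\mathcal E_i$ we have $U_{i,n}\ge u_i$ for all $n$, so the second term in the bracket is nonpositive. For $1\le n\le T-1$, Lemma 4 and Pinsker's inequality place both $u_i$ and $U_{i,n}$ within $\sqrt{\ln T/n}$ of $\hat u_{i,n}$. Arm $i$ then contributes at most
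$$w_i\Big(1+\sum_{n=1}^{h_i(T)-1}2\sqrt{\ln T/n}\Big)\le w_i\Big(1+4\sqrt{h_i(T)\ln T}\Big).$$
These bounds are nonnegative and do not depend on $x$. By Cauchy–Schwarz, $\sum_i\sqrt{h_i(T)}\le\sqrt{mNT}$. Taking expectations proves the first claim.

*Logarithmic bound.* The complement of $\bigcap_i\mathcal E_i$ contributes at most $w_{\max}mN$ to (3). Put $H_j=\{i:\mu_i\ge v_j\}$ and $v_{K+1}=0$. Then
$$\sum_t\mu\cdot(x(t)-d(t))=\sum_{j=1}^K(v_j-v_{j+1})\sum_t\big(x_{H_j}(t)-d_{H_j}(t)\big).$$
On $\bigcap_i\mathcal E_i$ we have $H_j\subseteq G_{v_j}(t)$ for all $t$. By (8), the inner sum is at most the number of pulls of arms outside $H_j$ whose current score is at least $v_j$. This number is at most
$$\sum_{i\notin H_j}n_{ij},\qquad n_{ij}=\big|\{0\le n<T:\ U_{i,n}\ge v_j/w_i\}\big|.$$

Fix $i\notin H_j$. If $u_i=1$, then $v_j/w_i>1$ and $n_{ij}=0$. Otherwise choose $\epsilon>0$ and $p<1$ with $u_i+\epsilon<p\le v_j/w_i$. By Lemma 4, every $n\ge1$ counted by $n_{ij}$ satisfies
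$$\hat u_{i,n}>u_i+\epsilon\qquad\text{or}\qquad n\,\mathrm{kl}(u_i+\epsilon,p)\le\ln T+\ln(n+1).$$
By Hoeffding's inequality, the first alternative holds for at most $1/(2\epsilon^2)$ values of $n$ in expectation. The second forces $n=O(\ln T)$, and hence
$$n\le\frac{\ln T+O(\ln\ln T)}{\mathrm{kl}(u_i+\epsilon,p)}.$$
Divide by $\ln T$ and let $T\to\infty$. Then let $\epsilon\to0$ and $p\to\min\{1,v_j/w_i\}$. Summing over $i$ and $j$ gives (10). The variables $n_{ij}$ depend only on the reward sequences, so the bound is uniform in $B$ and in the environment. ∎

**Proof of Corollary 1.** Let $x_i(t)$ be the probability that the optimal stationary fair policy pulls arm $i$, given $Z(t)$. These variables are i.i.d. over $t$, with mean at least $k_i$. By (2), Hoeffding's inequality and a union bound over arms and intervals, $x$ fails to be $B$-fair with probability at most
$$NT^2e^{-2B^2/T}=N^{-3}T^{-2}.$$
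This event adds at most $w_{\max}mT\cdot N^{-3}T^{-2}\le w_{\max}/2$ to the cumulative regret. Now apply Theorems 1 and 3. ∎

### A.3 Proofs of Theorems 4 and 5

The inputs for Theorem 4 are built in phases. Let $q$ and $q'$ be the agent's expected debts before and after a phase. The adversary uses only expectations, so each construction yields a fixed input. In parts (a) and (b) all rewards equal $1$. The next lemma is also proved in Section A.4.

**Lemma 5.** *Let $0<\ell<\gamma$ and $q_0\ge0$. Suppose that in each phase, for any pair $i\ne j$ of its choice, the adversary can ensure*
$$\min_lq'_l\ge q_0,\qquad q'\ge q+z(e_i-e_j)$$
*for some $z$ with $|z|\le\gamma$ and $|q_i-q_j+2z|\ge\gamma$. Then it can force $\max_lq_l\ge q_0+(N-1)\ell$ within a number of phases that depends only on $N,\gamma,\ell,q_0$.*

**Proof of Theorem 4(a).** A phase has $b/k$ rounds. In the first $b$ rounds, the awake set is $\{i,j\}$. The adversary then names one of these two arms the winner. Each of the $N-1$ arms other than the winner is next awake alone for $b$ rounds. All arms sleep for the rest of the phase.

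Consider the schedule that gives the shared rounds to the winner and uses all solo rounds. It pulls every arm $b$ times in the block formed by the first $Nb$ rounds of each phase. An interval containing exactly $n$ complete blocks has length at most $(n+1)b/k+Nb$. By (2), $B^*\le b(1+kN)$.

The final sleeping period ensures that $\min_lq'_l\ge b(1-kN)$. Let $s$ be the agent's expected number of pulls of $i$ in the shared rounds. It does not depend on the winner, and $j$ receives at most $b-s$ expected pulls in those rounds. Every arm accrues quota $b$ during the phase. Hence $q'\ge q+z(e_i-e_j)$, where $z=b-s$ if $i$ wins and $z=-s$ if $j$ wins.

The two resulting values of $q_i-q_j+2z$ differ by $2b$, so one has absolute value at least $b$. Apply Lemma 5 with $\gamma=b$ and $\ell=q_0=b(1-kN)$. ∎

**Proof of Theorem 4(b).** Choose $a\in[0,1]$ so that $q_i-q_j+2a+B$ is an odd integer. A phase has four parts, with quotas zero unless stated otherwise.

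1. For one round the awake set is $\{i,j\}$, with quotas $a$ for $i$ and $1-a$ for $j$.
2. For $B$ more rounds the awake set is $\{i,j\}$. The adversary then names a winner.
3. Each arm other than the winner is awake alone for $B$ rounds.
4. For $B$ rounds all arms sleep and all quotas equal $1$.

The schedule that splits the first round as $(a,1-a)$, gives part 2 to the winner, and uses all solo rounds is $B$-fair.

Part 4 ensures that $\min_lq'_l\ge B$. Let $s\in\{0,\dots,B+1\}$ be the agent's number of pulls of $i$ in parts 1 and 2. Then $q'\ge q+z(e_i-e_j)$, where $z=a+B-s$ if $i$ wins and $z=a-s$ if $j$ wins. In the two cases,
$$q_i-q_j+2z=(q_i-q_j+2a+B-2s)\pm B.$$
The term in parentheses is odd, so one choice has absolute value at least $B+1$. Apply Lemma 5 with $\gamma=B+1$, $q_0=B$, and $\ell$ so close to $B+1$ that $B+(N-1)\ell>D$. ∎

**Proof of Theorem 4(c).** Label the arms $0,\dots,N-1$ and let $\mu_j=j/N$. Only arm $0$ has a quota, and $q$ now denotes its expected debt. Fix $\ell$ with $\max\{D/N,B/2\}<\ell<B$.

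At the start of a phase put $j=\lfloor q/\ell\rfloor$. Since $q\le D$, we have $j\le N-1$. For $B$ rounds the awake set is $\{0,j\}$ and the quota is zero. The adversary then chooses $\xi\in\{0,B\}$.

- If $\xi=0$, the benchmark pulls arm $j$ in these rounds, and the phase ends.
- If $\xi=B$, the benchmark pulls arm $0$ in these rounds. They are followed by $B$ rounds in which all arms sleep and arm $0$ has quota $1$.

This benchmark is $B$-fair. Let $s$ be the agent's expected number of pulls of arm $0$, and put $\tilde q=q-s+\xi$. Then $q'\ge\tilde q$, and the expected regret $\rho$ of the phase satisfies $\rho\ge(j/N)(q-\tilde q)$.

Define the convex nondecreasing function
$$\Psi(q)=\frac{\big((q-\ell/2)^+\big)^2}{2N\ell}.$$
If $j=0$, choose $\xi=B$. Then $\rho=0$ and $q'\ge B$, so
$$\rho+\Psi(q')-\Psi(q)\ge\Psi(B)-\Psi(\ell)>0.$$

If $j\ge1$, put $F(z)=\Psi(z)-jz/N$ and $c=(j+\frac12)\ell$. The function $F$ is convex. It equals $F(c)+(z-c)^2/(2N\ell)$ on $[\ell/2,\infty)$, which contains $[c-B/2,c+B/2]$. We have $|q-c|\le\ell/2$. The two possible values of $\tilde q$ differ by $B$, so the adversary can choose $\xi$ with $|\tilde q-c|\ge B/2$. Then
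$$\rho+\Psi(q')-\Psi(q)\ge F(\tilde q)-F(q)\ge\frac{B^2-\ell^2}{8N\ell}>0.$$

Every phase has at most $2B$ rounds, and $\Psi$ is bounded on $[0,D]$. Summing over the phases gives regret $\Omega(T)$. ∎

**Proof of Theorem 5.** The claim is trivial if $K=1$. Otherwise, split the horizon into $K-1$ epochs of length at least $\lfloor T/K\rfloor$. In epoch $j$ the awake arms are those with $\mu_i\le v_j$. Every schedule is fair, so the benchmark always pulls a best awake arm.

Let $N_{ij}$ be the expected number of pulls of arm $i$ in epochs $1,\dots,j$. A pull of arm $i$ in epoch $l$ costs $v_l-\mu_i$, which is the sum of $v_j-v_{j+1}$ over all $j\ge l$ with $v_j>\mu_i$. The regret is therefore at least
$$\sum_{j=1}^{K-1}(v_j-v_{j+1})\sum_{i:\mu_i<v_j}N_{ij}.$$

Fix $i,j$ with $\mu_i<v_j<w_i$. Change $u_i$ to some $p\in(v_j/w_i,1)$, keeping the same availability sequence. Arm $i$ becomes the unique best awake arm in epoch $j$. Let $E$ be the event that it is pulled in more than half of that epoch. The regret is $\Omega(T)$ on $E$ under the original means, and $\Omega(T)$ on $E^c$ under the new means. Hence $\Pr(E)+\Pr'(E^c)=o(T^{a-1})$ for every $a>0$.

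Fact 4 now gives $N_{ij}\ge(1-o(1))\ln T/\mathrm{kl}(u_i,p)$. Letting $p$ decrease to $v_j/w_i$ completes the proof. ∎

### A.4 Proof of Lemmas

**Proof of Lemma 1.** Write $y=y(t+1)$, $S=G\cup L$ and $s=|S|$. We may assume that $s\ge1$. Since $P_i-1\le Q_i(t+1)\le P_i$ and $0\le Q^x_i(t+1)\le\bar B$,
$$y_i\le P_i\le y_i+\bar B+1.$$

By the minimality of $L$, removing a nonempty subset from $L$ strictly lowers the objective in $W_G(y)$. Thus
$$P_J\ge y_J>\bar\Lambda(s-|J|+1,|J|)\qquad\text{for all nonempty }J\subseteq L.\tag{11}$$
Adding arms to $L$ cannot raise the objective, and consecutive thresholds differ by $\bar B+1$. Thus
$$P_J\le\bar\Lambda(s+1,|J|)+(\bar B+1)|J|=\bar\Lambda(s,|J|)\qquad\text{for all }J\subseteq\mathcal N\setminus S.\tag{12}$$
In particular, $P_i\ge y_i>\bar\lambda_s\ge0$ for $i\in L$, while $P_i\le\bar\lambda_s$ for $i\notin S$. This proves the first assertion.

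We prove the second by induction on the position. Let $r\le s$, and suppose that positions $1,\dots,r-1$ hold arms of $S$. Then $|S\cap R|=s-r+1\ge1$.

*Case 1: there is no overdue set.* The rule places $g$. Suppose that $g\notin S$. Every arm of $G$ has a higher score than $g$, so $G\cap R=\emptyset$. The set $J=S\cap R$ is then contained in $L$ and does not contain $g$. By (11),
$$P_J>\bar\Lambda(r,|J|)\ge\Lambda(r,|J|).$$
So $J$ is overdue, a contradiction.

*Case 2: there is an overdue set $J$.* The rule places an arm with the largest claim in $R$. Suppose that this arm is outside $S$. Then every claim in $R$ is at most $\bar\lambda_s$, so $L\cap R=\emptyset$. Hence $S\cap R$ is a nonempty subset of $G$. By admissibility, $\bar B=B$, and the highest-scoring arm $g$ of $R$ lies in $G$.

Since $g\in S\cap R$ and $g\notin J$, the number $j=|J\cap S|$ is at most $s-r$. Using (12), then $r+j\le s$ and the monotonicity of the thresholds,
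$$P_J\le j\lambda_s+\Lambda(s,|J|-j)\le\Lambda(r,j)+\Lambda(r+j,|J|-j)=\Lambda(r,|J|).$$
So $J$ is not overdue, a contradiction.

In both cases position $r$ receives an arm of $S$. ∎

**Proof of Lemma 2.** Take $L$ from Lemma 1. For $i\in L$ we have $Q_i(t+1)\ge y_i(t+1)>0$, so $Q_i(t+1)=Q_i(t)+k_i(t)-d_i(t)$. Also, $Q^x_i(t+1)\ge Q^x_i(t)+k_i(t)-x_i(t)$. Therefore
$$\begin{aligned}W_G(y(t+1))&\le y_L(t)-\bar\Lambda(|G|+1,|L|)+x_L(t)-d_L(t)\\&\le W_G(y(t))+x_L(t)-d_L(t).\end{aligned}$$
Fact 1, applied to the initial segment $G\cup L$, gives $x_L(t)-d_L(t)\le d_G(t)-x_G(t)$. ∎

**Proof of Lemma 3.** Write $y=y(t)$ and $n=|G|$. Let $L$ attain $W_{G\setminus\{i\}}(y)=y_L-\bar\Lambda(n,|L|)$.

If $i\notin L$, this value is at most $y_L-\bar\Lambda(n+1,|L|)\le W_G(y)$. If $i\in L$, it equals
$$(y_i-\bar\lambda_n)+\big(y_{L\setminus\{i\}}-\bar\Lambda(n+1,|L|-1)\big)\le y_i^++W_G(y).$$

It remains to bound $y_i(t)^+$. If $Q_i(s+1)=0$, then $y_i(s+1)\le0$. Otherwise $y_i(s+1)\le y_i(s)+x_i(s)$, as in the proof of Lemma 2. By induction from $y_i(0)=0$, we get $y_i(t)^+\le\sum_{s<t}x_i(s)$. ∎

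**Proof of Lemma 4.** This is the mixture argument of Robbins [1970]. With $S$ successes in $n$ pulls,
$$\frac1{f_{i,n}(u_i)}=\int_0^1\frac{v^S(1-v)^{n-S}}{u_i^S(1-u_i)^{n-S}}\,dv.$$
This mixture of likelihood ratios is a nonnegative supermartingale in $n$ that starts at $1$. Fact 2 gives the first claim.

For the second claim, use $\binom nS\hat u_{i,n}^S(1-\hat u_{i,n})^{n-S}\le1$ to obtain
$$f_{i,n}(v)=(n+1)\binom nS v^S(1-v)^{n-S}\le(n+1)e^{-n\,\mathrm{kl}(\hat u_{i,n},v)}.$$
Taking logarithms completes the proof. ∎

**Proof of Lemma 5.** After the first phase, all entries of $q$ are at least $q_0$. As long as $\max_lq_l<q_0+(N-1)\ell$, some two entries differ by at most $\ell$. The adversary selects such a pair.

Put $\Phi(q)=\sum_l(q_l+\gamma)^2$ and $\tilde q=q+z(e_i-e_j)$. Passing from $q$ to $\tilde q$ preserves the sum of the two selected entries and raises their absolute difference from at most $\ell$ to at least $\gamma$. Hence
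$$\Phi(\tilde q)-\Phi(q)\ge\frac{\gamma^2-\ell^2}{2}.$$
All entries of $\tilde q$ are at least $-\gamma$ and $q'\ge\tilde q$, so $\Phi(q')\ge\Phi(\tilde q)$. Until the target is reached, $\Phi(q)\le N(q_0+N\gamma)^2$. This bounds the number of phases. ∎
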